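# A SHORT REAL-VARIABLE PROOF OF THE TILING THEOREM FOR FOURIER FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $E\subseteq\mathbf R^d$ be compact, convex, and symmetric about the origin, with non-empty interior. Let $\Lambda$ be a uniformly discrete set such that the translates of the polar set $E^*$ by $\Lambda$ cover the space. The tiling theorem of Benedetto and Wu, which goes back to Beurling, asserts that $\Lambda$ is a Fourier frame for $PW_{rE}$ whenever $0<r<1/4$. We give a short, self-contained proof. The key step is a dilation argument: Chebyshev polynomials turn a real bandlimited function of modulus less than one into a pure cosine in the limit, without enlarging the band. No balayage, complex analysis, or interpolation formula is used. Explicit frame bounds are obtained for every $0<r<1/4$.

## 1. INTRODUCTION

We shall give a simple proof of the main theorem of Benedetto and Wu [1, Theorem 9], stated below as Theorem 4. Their proof rests on the Paley–Wiener Theorem and on the theory of balayage due to Beurling [2] and Landau [5].

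The simplest earlier proof known to us is that of Olevskii and Ulanovskii [6], [7]. They prove a sampling inequality in the supremum norm, and transfer it to $L^2$ by means of a bandlimited window. The transfer is short, and we keep it. The difficulty, and the constant $1/4$, lie in the supremum inequality. To prove it, they restrict to a line and compare an entire function of exponential type with a cosine, following Duffin and Schaeffer [3]. The comparison requires a damping factor, a growth estimate off the real axis, Rouché's theorem on expanding rectangles, and an analysis of the limiting zeros and their multiplicities.

We replace all of these steps by one observation. Suppose that $u=\cos\theta$ is real, satisfies $|u|<1$, and has spectrum in a symmetric convex set $K$. Then $\cos(n\theta(\gamma/n))$ is a polynomial of degree $n$ in $u(\gamma/n)$, so it also has spectrum in $K$. Along a subsequence it tends to a cosine of frequency $\nabla\theta(0)/2\pi$, and this frequency must therefore belong to $K$. The mean value theorem then gives the supremum inequality. The argument takes place directly in $d$ dimensions. The constant $1/4$ is the quarter period which separates a maximum of the cosine from a zero.

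The resulting statement, Lemma 5, is a form of the classical Bernstein–Szegő inequality. Accounts of that inequality, and of its proofs by zero counting, the maximum principle, and interpolation formulas, are found in [9] and [10]. Its integration to a cosine lower bound is also classical, see [4] and [10, Theorem 1.4], and the same use of the arccosine underlies the Dubiner metric for polynomial meshes, e.g., [8]. The closest idea known to us is due to Totik [11], who uses composition with Chebyshev polynomials to deduce Szegő-type inequalities from given Bernstein-type inequalities. Here no such inequality is assumed, since the dilation limit itself supplies the sharp constant. Our contribution is this proof of Lemma 5, which we have not found in the literature, and the resulting simplification of the tiling theorem.

Section 2 fixes the notation. Section 3 contains the entire proof, which uses only basic facts about the Fourier transform and integration. The frame bounds are recorded in Section 4.

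## 2. FRAMES AND SPECTRA

Lebesgue measure is denoted by $m$, and $\|\cdot\|$ is the $L^2$ norm. The Fourier transform of a finite complex Borel measure $\mu$ on $\mathbf R^d$ is
$$\hat\mu(\gamma)=\int e^{-2\pi i x\cdot\gamma}\,d\mu(x),\qquad \gamma\in\hat{\mathbf R}^d,$$
and integrable functions are regarded as measures. A *body* is a compact convex subset of $\mathbf R^d$ which is symmetric about the origin and has non-empty interior. The polar set of a body $E$ is the body
$$E^*=\{\gamma\in\hat{\mathbf R}^d: x\cdot\gamma\le1\ \text{ for all }x\in E\}.$$

**Definition 1** *For a body $K$, let $\mathcal F_K$ be the space of Fourier transforms of finite complex measures supported by $K$. The* Paley–Wiener space *is $PW_K=\{\hat f: f\in L^2(K)\}\subseteq\mathcal F_K$.*

The elements of $\mathcal F_K$ are bounded and smooth. Those of $PW_K$ vanish at infinity, by the Riemann–Lebesgue Lemma.

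**Definition 2** *A set $\Lambda\subseteq\hat{\mathbf R}^d$ is* uniformly discrete *if the distances between its distinct points have a positive lower bound. It is a* Fourier frame *for $PW_K$ if there are constants $0<A\le B<\infty$ such that*
$$\forall\,\phi\in PW_K,\qquad A\|\phi\|^2\le\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2\le B\|\phi\|^2.$$

**Remark 3** The spaces $\mathcal F_K$ and $PW_K$ are invariant under translation and complex conjugation. Since products correspond to convolutions, we also have the following two facts.

(a) If $\phi\in PW_K$ and $w\in PW_L$, then $\phi w\in PW_{K+L}$.

(b) If $u\in\mathcal F_K$ and $P$ is a polynomial of degree $n\ge1$, then $\gamma\mapsto P(u(\gamma/n))$ belongs to $\mathcal F_K$. Indeed, $u(\gamma/n)$ is the transform of a measure supported by $K/n$, and a sum of at most $n$ points of $K/n$ lies in $K$ by convexity. The constant term of $P$ corresponds to a point mass at $0\in K$.

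## 3. THE TILING THEOREM

**Theorem 4** *Let $E\subseteq\mathbf R^d$ be a body, and let $\Lambda\subseteq\hat{\mathbf R}^d$ be uniformly discrete. Assume that*
$$\bigcup_{\lambda\in\Lambda}(\lambda+E^*)=\hat{\mathbf R}^d. \tag{1}$$
*Then $\Lambda$ is a Fourier frame for $PW_{rE}$ for every $0<r<1/4$.*

The sets in (1) are allowed to overlap. We begin with the dilation argument.

**Lemma 5** *Let $K$ be a body, let $u\in\mathcal F_K$ take its values in $(-1,1)$, and set $\theta=\arccos u$. Then $\nabla\theta(\gamma)\in2\pi K$ for every $\gamma$.*

*Proof.* By translation, it suffices to show that $p=\nabla\theta(0)/2\pi$ belongs to $K$. Let $T_n$ be the Chebyshev polynomial of degree $n$, defined by $T_n(\cos t)=\cos nt$. By Remark 3(b),
$$u_n(\gamma)=\cos\big(n\theta(\gamma/n)\big)=T_n\big(u(\gamma/n)\big)$$
is the transform of a measure $\mu_n$ supported by $K$. For fixed $\gamma$ we have $n\theta(\gamma/n)=n\theta(0)+2\pi p\cdot\gamma+o(1)$. Pass to a subsequence along which $n\theta(0)$ converges modulo $2\pi$, say to $\alpha$. Then
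$$|u_n|\le1\qquad\text{and}\qquad u_n(\gamma)\longrightarrow\cos(\alpha+2\pi p\cdot\gamma)\quad\text{for every }\gamma.$$

If $p\notin K$, then $p\neq0$, and we can choose $k\in C_c^\infty(\mathbf R^d)$ with $k(p)=1$ and $k=0$ on $K\cup\{-p\}$. Fourier inversion and dominated convergence give
$$0=\int k(-x)\,d\mu_n(x)=\int u_n(\gamma)\hat k(\gamma)\,d\gamma\ \longrightarrow\ \int\cos(\alpha+2\pi p\cdot\gamma)\hat k(\gamma)\,d\gamma=\frac{e^{i\alpha}}2,$$
a contradiction. $\square$

The next inequality was stated by Beurling for the ball, and proved for all bodies in [6, Theorem 3]. It follows at once from the lemma.

**Proposition 6** *Let $E$ be a body, let $\Lambda$ satisfy (1), and let $0<\rho<1/4$. Then*
$$\forall\,g\in PW_{\rho E},\qquad \cos(2\pi\rho)\,\sup_\gamma|g(\gamma)|\le\sup_{\lambda\in\Lambda}|g(\lambda)|.$$

*Proof.* Let $g\ne0$. Since $g$ vanishes at infinity, $|g|$ has a maximum at some point $\gamma_0$. After multiplying by a constant, we may assume $g(\gamma_0)=1$. By (1) and symmetry, there is $\lambda\in\Lambda$ with $\lambda-\gamma_0\in E^*$.

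For $0<s<1$, Lemma 5 shows that the gradient of $\arccos(s\operatorname{Re}g)$ lies in $2\pi\rho E$. Its inner product with $\lambda-\gamma_0$ is therefore at most $2\pi\rho$, and the mean value theorem gives
$$\arccos\big(s\operatorname{Re}g(\lambda)\big)\le\arccos s+2\pi\rho.$$
Letting $s\to1$, we obtain $\operatorname{Re}g(\lambda)\ge\cos2\pi\rho$. $\square$

*Proof of Theorem 4.* Let $\phi=\hat f$, where $f\in L^2(rE)$.

*Lower bound.* We use the window argument of [7, Theorem 2.1(ii)], with an integral in place of a lattice sum. Fix $\rho\in(r,1/4)$, set $L=(\rho-r)E$, and let $w=\hat{\mathbf 1}_L/m(L)$. Then $w(0)=1$ and $\|w\|^2=1/m(L)$.

For each $\gamma$, the function $\xi\mapsto\phi(\xi)w(\xi-\gamma)$ belongs to $PW_{\rho E}$ by Remark 3(a), and its value at $\xi=\gamma$ is $\phi(\gamma)$. Hence, by Proposition 6,
$$\cos^2(2\pi\rho)\,|\phi(\gamma)|^2\le\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2\,|w(\lambda-\gamma)|^2.$$
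Integration in $\gamma$ yields
$$m(L)\cos^2(2\pi\rho)\,\|\phi\|^2\le\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2. \tag{2}$$

*Upper bound.* This is the standard Plancherel–Pólya inequality, and we include a proof. Since $\Lambda$ is uniformly discrete, there is $0<\eta\le1$ such that the translates $\lambda+Q$, $\lambda\in\Lambda$, of $Q=\eta E^*$ are pairwise disjoint. For $x\in rE$,
$$q(x)=\int_Qe^{-2\pi ix\cdot\gamma}\,d\gamma=\int_Q\cos(2\pi x\cdot\gamma)\,d\gamma\ \ge\ m(Q)\cos(2\pi r\eta)>0.$$
Let $\psi$ be the transform of $f/q\in L^2(rE)$. Fubini's theorem gives $\phi(\lambda)=\int_{\lambda+Q}\psi$. Thus, by the Cauchy–Schwarz inequality, disjointness, and Plancherel's theorem,
$$\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2\le m(Q)\,\|\psi\|^2\le\frac{\|\phi\|^2}{m(Q)\cos^2(2\pi r\eta)}. \tag{3}$$
This completes the proof. $\square$

It is known that $1/4$ cannot be replaced by a larger constant, see [1], [6]. The simplest example is one-dimensional.

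**Example 7** Let $E=E^*=[-1,1]$ and $\Lambda=2\mathbf Z$, so that (1) holds. Given $r>1/4$, take any non-zero $w\in PW_{(r-1/4)E}$. Then $w(\gamma)\sin(\pi\gamma/2)$ is a non-zero element of $PW_{rE}$ which vanishes on $\Lambda$.

## 4. FRAME BOUNDS

Reconstruction by inversion of the frame operator calls for numerical values of $A$ and $B$. These can be read from (2) and (3).

**Theorem 8** *Let $E$, $\Lambda$, and $r$ be as in Theorem 4. Let $r<\rho<1/4$, and let $0<\eta\le1$ be such that the sets $\lambda+\eta E^*$, $\lambda\in\Lambda$, are pairwise disjoint. Then*
$$A=(\rho-r)^d\,m(E)\cos^2(2\pi\rho)\qquad\text{and}\qquad B=\frac1{\eta^d\,m(E^*)\cos^2(2\pi r\eta)}$$
*are frame bounds of $\Lambda$ for $PW_{rE}$.*

The lower bound in [1, Theorem 13] requires $r<\ln2/(2d\pi)$ and symmetry of $E$ with respect to every coordinate axis. Theorem 8 needs neither restriction. We do not claim that its constants are optimal, and a bound of the same kind can be obtained by tracking the constants in [7].

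## 5. REFERENCES

[1] J. J. Benedetto and H.-C. Wu, *A multidimensional irregular sampling algorithm and applications*, Proc. IEEE ICASSP (1999).

[2] A. Beurling, *Local harmonic analysis with some applications to differential operators*, Belfer Graduate School of Science, Annual Science Conference Proceedings (1966), 109–125.

[3] R. J. Duffin and A. C. Schaeffer, *Some properties of functions of exponential type*, Bull. Amer. Math. Soc. 44 (1938), 236–240.

[4] L. Hörmander, *Some inequalities for functions of exponential type*, Math. Scand. 3 (1955), 21–27.

[5] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. 117 (1967), 37–52.

[6] A. Olevskii and A. Ulanovskii, *On Beurling's sampling theorem in $\mathbf R^n$*, arXiv:1106.0576 (2011).

[7] A. Olevskii and A. Ulanovskii, *On multi-dimensional sampling and interpolation*, Anal. Math. Phys. 2 (2012), 149–170.

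[8] D. Pinasco and M. V. Venuti, *Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels*, arXiv:2608.27618 (2026).

[9] H. Queffélec and R. Zarouf, *On Bernstein's inequality for polynomials*, arXiv:1903.10801 (2019).

[10] T. Tao, *Local Bernstein theory, and lower bounds for Lebesgue constants*, arXiv:2603.21453 (2026).

[11] V. Totik, *Bernstein-type inequalities*, J. Approx. Theory 164 (2012), 1390–1401.
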